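\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Tight Sherali--Adams rank bounds, and Sum-of-Squares bounds beyond parity, for formulas of bounded width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many levels of a lift-and-project hierarchy can be needed to refute a $k$-CNF formula with $n$ variables, for large constant $k$. The standard hard instances are systems of parity constraints. These are always refuted by $n/2+o(n)$ levels of Sherali--Adams and by $n/4+o(n)$ levels of Sum-of-Squares (SoS).

We settle the question for Sherali--Adams: for every $\eps>0$ there are unsatisfiable formulas of constant width, with $O(n)$ clauses, whose rank is at least $(1-\eps)n$. The same bound follows for Lov\'asz--Schrijver rank and for Nullstellensatz degree over the reals. For SoS we construct formulas of constant width and rank at least $(1/3-\eps)n$, so parity constraints are not the worst case there either. In contrast, polynomial calculus refutes every unsatisfiable $k$-CNF formula in degree $\lceil 0.773n\rceil+k$, over every field.
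\end{abstract}

\section{Introduction}

Let $\Phi$ be an unsatisfiable $k$-CNF formula with $n$ variables. Its \emph{clause polytope}
$$
P_\Phi=\Big\{x\in[0,1]^n ~\Big|~ \sum_{i\in C^+}x_i+\sum_{i\in C^-}(1-x_i)\ge 1 \text{ for every clause } C\Big\}
$$
has no integral point. Here $C^+$ and $C^-$ index the positive and the negative literals of $C$. The Sherali--Adams (SA) hierarchy~\cite{SA} and the Sum-of-Squares (SoS)/Lasserre hierarchy~\cite{Las,Par} both become infeasible on $P_\Phi$ within $n$ levels. The first level at which this happens is the \emph{rank} of $\Phi$. We are interested in the largest possible rank.

When the constraints may involve all the variables, the answer is known. The extremal example is the cropped cube, defined by all $2^n$ clauses of width $n$ with the right-hand side lowered to $1/2$. Laurent~\cite{Lau} proved that its SA rank is $n$ and conjectured that its SoS rank is $n-1$. Kurpisz, Lepp\"anen and Mastrolilli~\cite{KLM} refuted the conjecture and predicted a value near $n/2$, which Kurpisz~\cite{Kur} confirmed. The same threshold governs polynomial optimization over the hypercube. Level $\lceil(n+k-1)/2\rceil$ is exact for polynomials of degree $k$~\cite{FSP,STKI}, and this is tight for even $k$ and odd $n$~\cite{KLM}. Error bounds below the threshold are given in~\cite{SL}. The tight examples are symmetric functions of all the variables, and they give no information on clauses of bounded width.

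For bounded width, linear lower bounds are known from the work of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch} and its extensions, such as~\cite{KMOW}. To our knowledge, the best leading constants come from linear systems over $\mathbb F_2$. Their width can approach $n/2$ as $k$ grows (see~\cite{BSI,BI}), which gives SA rank close to $n/2$ and SoS rank close to $n/4$. Such systems cannot give more: if the equations of a minimal inconsistent system are added in random order, then with high probability each partial sum has at most $n/2+o(n)$ variables.

Motivated by the Strong Exponential Time Hypothesis, Beck and Impagliazzo~\cite{BI} overcame this barrier for resolution. They found $k$-CNF formulas that require width $(1-\eps)n$, by encoding elements of a larger field as sums of bits. For resolution it is enough that a partly assigned block of bits can be completed to any residue. An SA solution needs probability distributions whose marginals agree exactly, and their argument does not supply these.

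\paragraph*{Our results.}
Our main result (Theorem~\ref{thm:SA}) is that for every $\eps>0$ there are formulas of constant width, with $O(n)$ clauses, whose SA rank is at least $(1-\eps)n$. Thus Laurent's bound survives, up to $\eps n$, when $2^n$ constraints on all the variables are replaced by linearly many constraints on constantly many variables each. The theorem also gives asymptotically optimal bounds on Lov\'asz--Schrijver rank and on Nullstellensatz degree over $\R$, and it implies the width bound of~\cite{BI} apart from the dependence of $k$ on $\eps$.

Our second result (Theorem~\ref{thm:SoS}) is that the SoS rank of such formulas can be as large as $(1/3-\eps)n$. Here we do not obtain a tight answer, since the upper bound remains $n/2+k$.

Our third result (Theorem~\ref{thm:PC}) is that no bound of the form $(1-\eps)n$ holds for polynomial calculus: degree $\lceil0.773n\rceil+k$ always suffices.

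Both lower bounds start from a truncated inclusion--exclusion sum over sets of constraints. The truncation is harmless if the terms at the cut-off are orthogonal to all polynomials of low degree. For parity constraints these terms have degree about $n/2$, which is the barrier above. We weaken each constraint by a \emph{waiver}: it counts as satisfied whenever a fixed sample of bits badly misestimates the Hamming weight of one of its blocks. Waivers are too rare to make the formula satisfiable. However, they leave enough freedom to move the terms at the cut-off to nearly full degree. The modified terms take large values of both signs, and the remaining work is to show that positivity survives.

Several ingredients come from earlier work. Sampling followed by interpolation on a window is the idea behind the probabilistic polynomials of Alman and Williams~\cite{AW}. Block sums modulo $q$ are taken from~\cite{BI}, the closure argument follows Alekhnovich and Razborov~\cite{AR}, and Lemma~\ref{lem:polymer} is a case of Dobrushin's criterion~\cite{Dob}. Section~\ref{sec:SoS} uses the equivalence classes of~\cite{Gri,Sch}, a majority substitution as in Sokolov~\cite{Sok}, and a parity substitution with shared variables as in Razborov~\cite{Raz}, based on the code of~\cite{ABNNR}. The dimension count in Section~\ref{sec:PC} is in the spirit of Smolensky~\cite{Smo}.

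\section{The Sherali--Adams and Sum-of-Squares hierarchies}

We describe solutions by signed densities $\mu:\{0,1\}^n\to\R$, and $\E$ denotes the uniform average. The \emph{marginal} of $\mu$ on $U\subseteq[n]$ is its average over the variables outside $U$. For a clause $C$, let $g_C(x)$ be the number of its true literals minus one.

\begin{definition}
A level $t$ SA solution for $\Phi$ is a function $\mu$ with $\E\mu=1$ such that $\E[\mu 1_Q]\ge0$ for all subcubes $Q$ of codimension at most $t+1$, and $\E[\mu g_C1_Q]\ge0$ for all clauses $C$ and all subcubes $Q$ of codimension at most $t$.
\end{definition}

\begin{definition}
A level $t$ SoS solution for $\Phi$ is a function $\mu$ with $\E\mu=1$ such that $\E[\mu p^2]\ge0$ whenever $\deg p\le t+1$, and $\E[\mu g_Cp^2]\ge0$ for all clauses $C$ whenever $\deg p\le t$.
\end{definition}

We use the following standard criteria. A proof is in the Appendix.

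\begin{lemma}\label{lem:criteria}
Let $\Phi$ be a $k$-CNF formula and let $\E\mu=1$.
\begin{enumerate}
\item[(a)] Suppose that for each set $U$ of at most $t+k$ variables, the marginal of $\mu$ on $U$ is nonnegative and vanishes on all assignments that falsify a clause contained in $U$. Then $\mu$ is a level $t$ SA solution.
\item[(b)] Suppose that $\E[\mu p^2]\ge0$ whenever $\deg p\le t+k$, and that for each clause, $\mu$ sums to zero over the points falsifying it. Then $\mu$ is a level $t$ SoS solution.
\end{enumerate}
\end{lemma}

Our formulas are given as lists of constraints on a constant number of variables. Each constraint is written with one clause per violating assignment. It suffices to treat the multiples $n$ of a fixed constant, since a constant number of unused variables can be added.

\subsection{Using waivers to raise the degree}\label{sec:tool}

Fix $\eps\le 1/4$ with $1/\eps$ an integer, and define the constants
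$$
\ell_0=\frac{128}{\eps},\qquad r=\frac{64\ell_0}{\eps},\qquad L=3r,\qquad \gamma=\frac{\eps}{2L},\qquad q=\frac{16}{\gamma},\qquad \zeta=e^{2\pi \mathrm{i}/q}.
$$
Let $b$ be a sufficiently large constant, and let $m$ be a sufficiently large multiple of $b$. In the proofs, $o(\cdot)$ refers to $b\to\infty$, uniformly in $m$, and the constants in $\Omega(\cdot)$ depend only on $\eps$.

\paragraph*{Samples.}
Put $w=\lceil b^{3/4}\rceil$. For a \emph{sample} $R\in[b]^w$ and a point $y\in\{0,1\}^b$ of Hamming weight $|y|$, let
$$
\mathrm{est}_R(y)=\Big\lfloor \frac bw\sum_{i=1}^w y_{R_i}\Big\rfloor,\qquad Z_R=\big\{y : \big||y|-\mathrm{est}_R(y)\big|\le w\big\}.
$$
For fixed $y$ and uniformly random $R$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\Pr[y\notin Z_R]\le e^{-b^{1/4}}.
\end{equation}
Let $\delta=(2b)^{-4w-2}=2^{-o(b)}$ and
$$
\lambda_R(y)=1-\delta\prod_{i=-w}^{w}\big(|y|-\mathrm{est}_R(y)-i\big)^2 .
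$$
Then $\lambda_R=1$ on $Z_R$, and $0\le\lambda_R\le1-\delta$ elsewhere. Once the sampled bits are fixed, $\lambda_R$ is a polynomial of degree $4w+2$ in $|y|$. Hence $\deg\lambda_R\le 5w+2=o(b)$.

We call a function on $\{0,1\}^b$ \emph{high} if it equals $(-1)^{|y|}$ times a polynomial of degree at most $\eps b/2$. All Fourier characters of a high function have degree at least $(1-\eps/2)b$. In particular, its average over any set of at least $\eps b$ coordinates is identically zero.

\paragraph*{Constraints.}
Take $m$ blocks $x^1,\dots,x^m\in\{0,1\}^b$, and divide $[m]$ into $b$ groups of size $m/b$. Let $N=b^5m$. A constraint $j\in[N]$ is specified by
\begin{itemize}
\item a set $B_j\subseteq[m]$ containing one block from each group;
\item a sample $R_{ji}$ and a coefficient $a_{ji}\in\mathbb Z_q$ for each $i\in B_j$;
\item a residue $d_j\in\mathbb Z_q$.
\end{itemize}
Abbreviate $Z_{ji}=Z_{R_{ji}}$ and $\lambda_{ji}=\lambda_{R_{ji}}$. The constraint $j$ is \emph{enforced} at $x$ if $x^i\in Z_{ji}$ for all $i\in B_j$, and \emph{waived} otherwise. Define
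\begin{equation}\label{eq:h}
h_j(x)=\cos\Big(\frac{2\pi}{q}\Big(\sum_{i\in B_j}a_{ji}|x^i|-d_j\Big)\Big)\prod_{i\in B_j}\lambda_{ji}(x^i).
\end{equation}
Then $h_j(x)=1$ exactly when $j$ is enforced and $\sum_i a_{ji}|x^i|\equiv d_j \pmod q$. At all other points $h_j(x)\le1-\delta$.

For $J\subseteq[N]$, put $B(J)=\bigcup_{j\in J}B_j$ and $J_i=\{j\in J: i\in B_j\}$. We call $|J_i|$ the \emph{multiplicity} of block $i$. The average multiplicity $\ell(J)=b|J|/m$ is the \emph{load} of $J$. Given signs $u\in\{\pm1\}^J$, the \emph{frequency} of block $i$ is $\sum_{j\in J_i}u_ja_{ji}\in\mathbb Z_q$. Put
$$
\varphi_{ji}^{\pm1}(y)=\zeta^{\pm a_{ji}|y|}\lambda_{ji}(y),\qquad \varphi_{i,u}=\prod_{j\in J_i}\varphi_{ji}^{u_j},\qquad \omega_u=\zeta^{-\sum_{j\in J}u_jd_j},
$$
where the superscript of $\varphi_{ji}$ is an index. Expanding the cosines gives
\begin{equation}\label{eq:hJ}
h_J:=\prod_{j\in J}h_j=\E_u\Big[\omega_u\prod_{i=1}^m\varphi_{i,u}(x^i)\Big].
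\end{equation}

The next lemma follows from union bounds and is proved in the Appendix.

\begin{lemma}\label{lem:random}
Choose the sets $B_j$ and nonzero coefficients $a_{ji}$ independently and uniformly. With probability at least $3/4$, all of the following hold.
\begin{enumerate}
\item[(a)] For $\beta\in\{1/q,1/2\}$, every $J$ with $\ell(J)\le\beta/10$ has $|B(J)|\ge(1-\beta)b|J|$.
\item[(b)] If $\ell_0\le\ell(J)\le L$, then all but $\eps m/16$ blocks have multiplicity in $[\ell(J)/2,2\ell(J)]$.
\item[(c)] If $\ell(J)\le L$ and $u\in\{\pm1\}^J$, then at most $2b|J|/q$ blocks of $B(J)$ have frequency zero.
\item[(d)] At most $N/(8q)$ constraints contain a block that lies in more than $2b^6$ constraints.
\end{enumerate}
\end{lemma}

The following theorem is the tool behind both lower bounds. It replaces $h_J$ by a function that is unchanged for small $J$, cancels in the same way as $h_J$, and has nearly full degree for large $J$. The samples, coefficients and residues may be arbitrary.

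\begin{theorem}\label{thm:tool}
There are real functions $H_J$, for $J\subseteq[N]$, with the following properties.
\begin{enumerate}
\item[(i)] $H_J=h_J$ if $\ell(J)\le2\ell_0$.
\item[(ii)] If $j\in J$ and $h_j(x)=1$, then $H_J(x)=H_{J\setminus j}(x)$.
\item[(iii)] $H_J$ is the real part of an average, over $u\in\{\pm1\}^J$, of sums of at most $2^m$ products $\omega_u\prod_if_i(x^i)$ with $|f_i|\le2^{o(b)}$. In each product, all but $\eps m/16$ blocks $i$ satisfy the following: $f_i=\varphi_{i,u}$ if $|J_i|<r$, and $f_i$ is high if $r\le|J_i|\le2L$.
\item[(iv)] If Lemma~\ref{lem:random}(b) holds and $2r\le\ell(J)\le L$, then in each of these products all but $\eps m/8$ factors are high.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a block $i$. We define functions $\psi_{i,u}$, depending only on the restriction of $u$ to $J_i$, such that
\begin{equation}\label{eq:recursion}
\psi_{i,u}=\varphi_{ji}^{u_j}\,\psi_{i,u\setminus j}\quad\text{on }Z_{ji},\qquad\text{for all }j\in J_i.
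\end{equation}
Here $u\setminus j$ is $u$ with coordinate $j$ deleted. The value $\psi_{i,u}(y)$ will be determined by $|y|$ and by the bits of $y$ in the samples $R_{ji}$, $j\in J_i$.

We use induction on $|J_i|$. For $|J_i|<r$, let $\psi_{i,u}=\varphi_{i,u}$. For $|J_i|\ge r$, use~\eqref{eq:recursion} as the definition on $Z=\bigcup_{j\in J_i}Z_{ji}$. This is consistent: on $Z_{ji}\cap Z_{j'i}$, both prescriptions equal $\varphi_{ji}^{u_j}\varphi_{j'i}^{u_{j'}}\psi_{i,u\setminus\{j,j'\}}$ by induction. If $|J_i|>2L$, extend $\psi_{i,u}$ by zero outside $Z$.

If $r\le|J_i|\le2L$, we extend by interpolation. Fix the values of the at most $2Lw$ sampled bits. On $Z$, the weight $|y|$ then takes at most $2L(2w+1)$ values, and these determine $(-1)^{|y|}\psi_{i,u}(y)$. Interpolate by a polynomial in $|y|$, multiply by the indicator of the fixed bits, and sum over their values. The result has degree $o(b)$, so the extended function $\psi_{i,u}$ is high. The nodes are $o(b/\log b)$ distinct integers in $[0,b]$. By Lagrange's formula, the extension increases the maximum modulus by a factor $2^{o(b)}$. At most $2L$ levels of the induction use interpolation, so $|\psi_{i,u}|\le2^{o(b)}$ always.

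Now expand $\prod_i\varphi_{i,u}=\prod_i\big(\psi_{i,u}+(\varphi_{i,u}-\psi_{i,u})\big)$ and truncate:
$$
H_J=\mathrm{Re}\;\E_u\Big[\omega_u\sum_{\substack{X\subseteq[m]\\ |X|\le\eps m/16}}\ \prod_{i\in X}(\varphi_{i,u}-\psi_{i,u})(x^i)\prod_{i\notin X}\psi_{i,u}(x^i)\Big].
$$
Property (iii) is immediate, and (iv) follows from (iii) and Lemma~\ref{lem:random}(b).

If $\ell(J)\le2\ell_0$, at most $2\ell_0m/r=\eps m/32$ blocks have multiplicity at least $r$. All omitted terms are then zero, and (i) follows from~\eqref{eq:hJ}.

Finally, suppose that $h_j(x)=1$. Then $x^i\in Z_{ji}$ for all $i\in B_j$, and both $\varphi_{i,u}$ and $\psi_{i,u}$ satisfy~\eqref{eq:recursion}. So each term for $u$ equals the corresponding term for $u\setminus j$ multiplied by $\zeta^{-u_jd_j}\prod_{i\in B_j}\varphi_{ji}^{u_j}(x^i)=1$. This proves (ii).
\end{proof}

\section{Tightness of the Sherali--Adams upper bound for bounded width}\label{sec:SA}

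\begin{theorem}\label{thm:SA}
For every $\eps>0$ there is a constant $k$ such that, for all large $n$, some unsatisfiable $k$-CNF formula with $n$ variables and $O(n)$ clauses has SA rank at least $(1-\eps)n$. Moreover, each variable occurs in $O(1)$ clauses, and every assignment falsifies a constant fraction of the clauses.
\end{theorem}

The SA hierarchy refines the Lov\'asz--Schrijver hierarchy without semidefiniteness~\cite{Lau}, so the bound holds for the latter as well. The density constructed below also annihilates each clause polynomial multiplied by any polynomial of degree at most $(1-\eps)n$. Hence it gives the same bound for Nullstellensatz degree over $\R$.

\subsection{Proof of Theorem~\ref{thm:SA}}

We obtain rank at least $(1-2\eps)n-k$, which suffices after decreasing $\eps$.

\paragraph*{The formula.}
Let $n=mb$. Choose the $B_j$ and $a_{ji}$ as in Lemma~\ref{lem:random}, and choose all samples and residues independently and uniformly. We say that $x$ \emph{violates} $j$ if $h_j(x)=1$. This condition involves $k=b^2$ variables.

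By~\eqref{eq:hoeffding}, a fixed $x$ violates each $j$ with probability at least $(1-be^{-b^{1/4}})/q\ge1/(2q)$, independently over $j$. So it violates fewer than $N/(4q)$ constraints with probability at most $e^{-N/(16q)}$, which is much smaller than $2^{-n}$. Fix an outcome in which Lemma~\ref{lem:random} holds and every $x$ violates at least $N/(4q)$ constraints.

Delete the constraints described in Lemma~\ref{lem:random}(d). Every $x$ still violates at least $N/(8q)$ constraints, and each remaining constraint shares a block with at most $D=2b^7$ others. These constraints form our formula. In this section, all sets of constraints are sets of remaining constraints.

\paragraph*{The solution.}
Let $s_0=\ell_0m/b$ and $s=2rm/b$, and define
\begin{equation}\label{eq:muSA}
\mu=\sum_{|J|\le s}(-1)^{|J|}H_J .
\end{equation}
Fix a set $U$ of at most $(1-2\eps)n$ variables. We will verify the hypothesis of Lemma~\ref{lem:criteria}(a) for $U$, and show that $\E\mu>0$. Dividing $\mu$ by $\E\mu$ then completes the proof.

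Let $I$ be the set of blocks that have at least $\eps b$ variables outside $U$. Counting the variables outside $U$ shows that $|I|\ge\eps m$. We first isolate the constraints that have too few blocks in $I$.

\begin{lemma}\label{lem:closure}
There is a set $C$ of fewer than $s_0$ constraints such that $I'=I\setminus B(C)$ has at least $\eps m/2$ elements, and
\begin{equation}\label{eq:expansion}
|B(J)\cap I'|\ge\gamma b|J|\qquad\text{whenever }J\cap C=\emptyset\text{ and }|J|\le s_0 .
\end{equation}
The set $C$ contains every constraint whose variables all lie in $U$. If $U=\emptyset$, then $C=\emptyset$.
\end{lemma}

\begin{proof}
Let $C$ maximize $\gamma b|C|-|B(C)\cap I|$ among the sets of load at most $L$. Comparison with the empty set gives $|B(C)\cap I|\le\gamma b|C|\le\gamma Lm=\eps m/2$. So $B(C)$ misses at least $\eps m/2$ blocks of $I$, and Lemma~\ref{lem:random}(b) forces $\ell(C)<\ell_0$. Comparison with $C\cup J$ gives~\eqref{eq:expansion}. A constraint inside $U$ has no block in $I$, so it belongs to $C$ by~\eqref{eq:expansion}.

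If $U=\emptyset$, then $I=[m]$ and $|B(C)|\le\gamma b|C|<m/50$, since $\gamma\ell_0=\eps^2/384$. On the other hand, Lemma~\ref{lem:random}(a), applied to $C$ or to a subset of $C$, gives $|B(C)|\ge\min\{b|C|/2,m/50\}$. Hence $C$ is empty.
\end{proof}

We move the cut-off in~\eqref{eq:muSA} so that it does not count the constraints of $C$:
$$
\mu'=\sum_{\substack{J\cap C=\emptyset\\ |J|\le s}}\ \sum_{J'\subseteq C}(-1)^{|J|+|J'|}H_{J\cup J'} .
$$
Every term of $\mu'-\mu$ is indexed by a set of load in $[2r,L]$. By Theorem~\ref{thm:tool}(iv), each of its products has a high factor on some block of $I$. Therefore $\mu$ and $\mu'$ have the same marginal on $U$.

If $x$ violates some $j\in C$, then pairing $J'$ with $J'\cup j$ and using Theorem~\ref{thm:tool}(ii) shows that $\mu'(x)=0$. So the marginal vanishes wherever a constraint inside $U$ is violated.

Let $\Eb$ be the average over the variables that lie outside $U$ and in blocks of $I'$, with all other variables fixed. The constraints of $C$ do not involve the averaged variables. It now suffices to prove that
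\begin{equation}\label{eq:goal}
\Eb\mu'>0\qquad\text{whenever the fixed variables violate no constraint of }C.
\end{equation}
Indeed, \eqref{eq:goal} makes the marginal on $U$ nonnegative, and for $U=\emptyset$ it gives $\E\mu>0$.

\paragraph*{Positivity.}
We need two lemmas.

\begin{lemma}\label{lem:damping}
If a block $i\in I'$ has nonzero frequency and multiplicity at most $\max\{r,4/\gamma\}$, then $|\Eb\varphi_{i,u}|\le2^{-\Omega(b)}$.
\end{lemma}

\begin{proof}
We have $\varphi_{i,u}(y)=\zeta^{a|y|}P(y)$, where $a\not\equiv0$, $|P|\le1$ and $\deg P=o(b)$. So $P$ has $2^{o(b)}$ nonzero Fourier coefficients, each of modulus at most one. For each of its characters, at least $\eps b-o(b)$ averaged coordinates lie outside the character. Each such coordinate contributes a factor of modulus $|1+\zeta^a|/2\le\cos(\pi/q)$.
\end{proof}

\begin{lemma}\label{lem:polymer}
Consider a graph with at most $N$ vertices and maximum degree at most $D\ge2$. Let $W$ be a real function on vertex sets that is multiplicative over connected components, with $W(\emptyset)=1$ and $|W(J)|\le\tau^{|J|}$. If $\tau\le1/(20D(D+2))$, then $\sum_JW(J)\ge e^{-N/(D+1)}$.
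\end{lemma}

The short inductive proof of Lemma~\ref{lem:polymer} is in the Appendix.

Split $\mu'=\mu_1+\mu_2$, where $\mu_1$ collects the terms with $|J|\le s_0$. By Theorem~\ref{thm:tool}(i),
$$
\Eb\mu_1=\prod_{j\in C}(1-h_j)\cdot\sum_{\substack{J\cap C=\emptyset\\ |J|\le s_0}}(-1)^{|J|}\,\Eb h_J .
$$
The product over $C$ is at least $\delta^{s_0}\ge2^{-m}$.

To bound the sum, fix $J$ and $u$ in~\eqref{eq:hJ}. By~\eqref{eq:expansion}, the set $B(J)\cap I'$ has at least $\gamma b|J|$ blocks. By Lemma~\ref{lem:random}(c), at most $\gamma b|J|/8$ of them have frequency zero. At most $\gamma b|J|/4$ of them have multiplicity above $4/\gamma$. Lemma~\ref{lem:damping} applies to the remaining ones, and all other factors have modulus at most one. Hence
$$
|\Eb h_J|\le\tau^{|J|},\qquad\text{where }\tau=2^{-\Omega(b^2)}.
$$

Join two constraints outside $C$ if they share a block. For connected $J$, let $W(J)=(-1)^{|J|}\Eb h_J$ if $|J|\le s_0$, and $W(J)=0$ otherwise. Extend $W$ multiplicatively. Since $\Eb$ factorizes over blocks, $W(J)=(-1)^{|J|}\Eb h_J$ for all $J$ with $|J|\le s_0$. Lemma~\ref{lem:polymer} gives $\sum_JW(J)\ge e^{-m}$. The sets with more than $s_0$ elements contribute at most
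$$
\sum_{i>s_0}\binom Ni\tau^i\le\sum_{i>s_0}(eb^6\tau)^i=2^{-\Omega(bm)}
$$
in absolute value. We conclude that $\Eb\mu_1\ge2^{-3m}$.

It remains to bound $\mu_2$. Each of its terms is indexed by a set of load between $\ell_0$ and $L$, and there are at most $2^m$ such sets. Consider one of the products in Theorem~\ref{thm:tool}(iii). From $I'$, discard
\begin{itemize}
\item the at most $\eps m/16$ exceptional blocks of Theorem~\ref{thm:tool}(iii);
\item the at most $\eps m/16$ exceptional blocks of Lemma~\ref{lem:random}(b);
\item the at most $2Lm/q=\eps m/16$ blocks of positive multiplicity and frequency zero.
\end{itemize}
At least $\eps m/4$ blocks remain. On each of them, the factor is either high, in which case it averages to zero, or it satisfies Lemma~\ref{lem:damping}. Every other factor has modulus at most $2^{o(b)}$. Therefore
$$
|\Eb\mu_2|\le4^m\cdot2^{o(b)m}\cdot2^{-\Omega(b)\eps m/4}=2^{-\Omega(bm)}.
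$$
For large $b$ this is less than $2^{-3m}$. This proves~\eqref{eq:goal} and Theorem~\ref{thm:SA}. \qed

\section{Bounds on the Sum-of-Squares rank for bounded width}\label{sec:SoS}

\begin{theorem}\label{thm:SoS}
Every unsatisfiable $k$-CNF formula with $n$ variables has SoS rank at most $n/2+k$. For every $\eps>0$ there is a constant $k$ such that, for all large $n$, some unsatisfiable $k$-CNF formula with $n$ variables and $O(n)$ clauses has SoS rank at least $(1/3-\eps)n$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:SoS}}

\paragraph*{The upper bound.}
This is a direct consequence of~\cite{STKI}. Let $c$ be the indicator that a clause $C$ is falsified. Then $g_Cc^2=-c$, so a solution at level at least $k$ has $\E[\mu c]\le0$. Summing over the clauses gives $\E[\mu(\sum c-1)]\le-1$. But $\sum c-1$ is nonnegative on the hypercube and has degree at most $k$. By~\cite{STKI}, every such function is a sum of squares of polynomials of degree at most $\lceil(n+k-1)/2\rceil$.

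\paragraph*{The formula for the lower bound.}
Two thirds of the variables will carry parity constraints, and the remaining third will carry the waivers. The terms at the cut-off will then have degree about $\frac12\cdot\frac{2n}3+\frac n3=\frac{2n}3$.

In this section the blocks of Section~\ref{sec:tool} are denoted by $g=(g^1,\dots,g^m)$. We set all $a_{ji}$ and $d_j$ to zero. Then $h_j(g)=1$ if $j$ is enforced, and $h_j(g)\in[0,1-\delta]$ if $j$ is waived. Let $s=2rm/b$ as before.

Let $M=b^4m$, and introduce variables $y\in\{\pm1\}^M$. For $j\in[N]$, let $\kappa_j(y)$ be a random sign times a product of $b^3$ independently and uniformly drawn variables $y_l$. The constraint $j$ is \emph{violated} if it is enforced and $\kappa_j=-1$. Let $c_j$ be the indicator of this event. Write $\kappa_J=\prod_{j\in J}\kappa_j=\pm y^{\partial J}$, where $\partial J\subseteq[M]$ and $y^S=\prod_{l\in S}y_l$.

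Choose the sets $B_j$ and the samples at random. By~\eqref{eq:hoeffding}, a fixed pair $(y,g)$ violates each constraint with probability at least $1/3$. Since $2^{M+mb}(2/3)^N$ tends to zero, the system is unsatisfiable with high probability. Moreover, with probability at least $3/4$,
\begin{equation}\label{eq:boundary}
|\partial J|\ge b^3|J|/2\qquad\text{whenever }|J|\le2s.
\end{equation}
To see this, note that~\eqref{eq:boundary} can fail for $J$ only if a quarter of its draws repeat earlier ones. Each draw does so with probability at most $\pi_J=b^3|J|/M\le4r/b^2$. The union bound over the sets of a given size $i$ is $\big((eb^4/\pi_J)(4e\pi_J)^{b^3/4}\big)^{i}=o(1)^i$. Fix an unsatisfiable outcome for which~\eqref{eq:boundary} and Lemma~\ref{lem:random}(b) hold.

We now make three substitutions. They depend on a constant $\eta>0$, which is chosen sufficiently small after $b$.

First, put $y_l=\mathrm{MAJ}(z_{l1},z_{l2},z_{l3})=\frac12(z_{l1}+z_{l2}+z_{l3}-z_{l1}z_{l2}z_{l3})$. For $u\in\mathbb F_2^{3M}$, let $\chi_u(z)$ be the corresponding character, and let $\|u\|$ be the number of triples on which $u$ is nonzero.

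Second, take a $\Delta$-regular bipartite expander with $3M$ vertices on each side, in which every set of at least $\eta M$ left vertices is adjacent to at least a $1-2\eps^2$ fraction of the right vertices. Such graphs exist with a constant $\Delta=\Delta(\eta,\eps)$. Identify the left vertices with the $z$-variables. Introduce a variable $x_{v,\alpha}\in\{\pm1\}$ for every right vertex $v$ and every subset $\alpha$ of its neighbours. There are $n_0=3M2^\Delta$ of these. Replace each $z$-variable by the product of the $x_{v,\alpha}$ for which it belongs to $\alpha$.

Under this substitution $\chi_u(z)=x^{Au}$ for a linear map $A:\mathbb F_2^{3M}\to\mathbb F_2^{n_0}$. If $v$ has a neighbour in the support of $u$, then exactly half of the variables $x_{v,\alpha}$ occur in $x^{Au}$. So $A$ is injective, uniform $x$ gives uniform $z$, and
\begin{equation}\label{eq:code}
|Au|\ge(1/2-\eps^2)n_0\qquad\text{whenever }\|u\|\ge\eta M.
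\end{equation}

Third, replace each bit of $g$ by the parity of $3b^32^{\Delta-1}$ new variables. This creates $n_1=n_0/2$ variables, which we call the \emph{waiver variables}.

The final formula has $n=n_0+n_1=3n_0/2$ variables, constant width and $O(n)$ clauses, and it is unsatisfiable.

\paragraph*{The solution.}
With $H_J$ from Theorem~\ref{thm:tool}, define
$$
\mu=\sum_{|J|\le s}\kappa_J(y)H_J(g).
$$
By~\eqref{eq:boundary}, $\E\mu=1$. Pairing $J$ with $J\cup j$ and using Theorem~\ref{thm:tool}(ii) gives
\begin{equation}\label{eq:cmu}
c_j\mu=c_j\sum_{|J|=s,\ j\notin J}\kappa_JH_J .
\end{equation}
Each $\kappa_J$ in~\eqref{eq:cmu} contains a variable $y_l$ that $c_j$ does not involve, so $\E[\mu c_j]=0$.

Let $t=(1/2-\eps)n_0=(1/3-2\eps/3)n$. We will prove that $\E[\mu p^2]\ge0$ whenever $\deg p\le t$. Since $c_j$ is a sum of clause indicators, each equal to its own square, each of them then has $\mu$-expectation zero. Lemma~\ref{lem:criteria}(b) gives a solution at level $t-k$, as required.

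We record two properties of $\mu$. First, by Theorem~\ref{thm:tool}(iv),
\begin{equation}\label{eq:orth}
\text{if }|J|=s,\text{ then }H_J\text{ is orthogonal to all polynomials of degree at most }(1-\eps)n_1
\end{equation}
in the waiver variables. Second, for each fixed $g$, the Fourier coefficients of $\mu$ in $z$ satisfy
\begin{equation}\label{eq:decay}
|\widehat\mu(u)|\le2^{-\|u\|/2}.
\end{equation}
Indeed, by~\eqref{eq:boundary} at most one $J$ contributes to $\widehat\mu(u)$. It has $|\partial J|=\|u\|$ and contributes $\pm2^{-\|u\|}H_J(g)$. If $\ell(J)\le2\ell_0$, then $|H_J|\le1$. Otherwise $|\partial J|\ge2bm$, and $|H_J|\le2^{bm}\le2^{\|u\|/2}$ by Theorem~\ref{thm:tool}(iii).

\paragraph*{Clusters of monomials.}
The function $\mu$ depends on $x$ only through $z$. So monomials in $x$ from different cosets of the image of $A$ are orthogonal under $\mu$, and we may consider one coset $S^*+A\mathbb F_2^{3M}$ at a time. After dropping the common factor $x^{S^*}$, we have
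$$
p=\sum_{u\in\mathcal L}\chi_u(z)\,p_u,\qquad \mathcal L=\{u:|S^*+Au|\le t\},
$$
where $p_u$ is a polynomial of degree at most $t-|S^*+Au|$ in the waiver variables. By~\eqref{eq:code} and the triangle inequality,
\begin{equation}\label{eq:degsum}
\deg(p_up_{u'})\le2t-(1/2-\eps^2)n_0\le(1-2\eps)n_1\qquad\text{if }\|u+u'\|\ge\eta M.
\end{equation}

Suppose that $\nu$ elements of $\mathcal L$ are at pairwise distance at least $\eta M$. The sign vectors $(-1)^{S^*+Au}$ have mean at least $2\eps$, and their normalized inner products are at most $2\eps^2$. Taking the squared norm of their sum gives $(2\eps\nu)^2\le\nu+2\eps^2\nu^2$. Hence $\nu\le\nu_0:=1/(2\eps^2)$, and $\mathcal L$ is covered by at most $\nu_0$ balls of radius $\eta M$.

Put $\Lambda=20\log_2(1/\eta)$ and start with $\rho=\eta M$. While two centres are within distance $\Lambda\rho$, discard one of them and multiply $\rho$ by $\Lambda+1$. This ends with at most $\nu_0$ centres $u_a$, at pairwise distance more than $\Lambda\rho$, whose balls of radius $\rho$ cover $\mathcal L$. For small enough $\eta$,
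$$
\eta M\le\rho\le(\Lambda+1)^{\nu_0}\eta M\le\eps m/b.
$$
Write $p=\sum_a\chi_{u_a}f_a$, where $f_a=\sum_{\|v\|\le\rho}\chi_v\,p_{u_a+v}$ and $p_u=0$ for $u\notin\mathcal L$.

\paragraph*{Reduction modulo the enforced constraints.}
Put $\bar z_{li}=y_lz_{li}$. For uniform $z$, the vectors $y$ and $\bar z$ are independent and $y$ is uniform. Also $\chi_v(z)=y^{S(v)}\chi_v(\bar z)$, where $S(v)$ is the set of triples on which $v$ has odd weight.

For sets $S,S'\subseteq[M]$ of size at most $\rho$, write $S\sim S'$ if $S\oplus S'=\partial J$ for some $J$ with $|J|\le2s$. By~\eqref{eq:boundary}, such a $J$ has $|J|\le4\rho/b^3$. So $\sim$ is an equivalence relation. Choose a representative $S_0$ in each class, and choose $J(S)$ with $\partial J(S)=S\oplus S_0$ and $|J(S)|\le4\rho/b^3$.

Let $\theta_j=1-2c_j$. Thus $\theta_j=\kappa_j$ if $j$ is enforced, and $\theta_j=1$ if $j$ is waived. Define
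$$
f'_a=\sum_{\|v\|\le\rho}\chi_v\,p_{u_a+v}\prod_{j\in J(S(v))}\theta_j,\qquad p'=\sum_a\chi_{u_a}f'_a .
$$

\begin{lemma}\label{lem:reduction}
$\E[\mu p^2]=\E[\mu p'^2]$.
\end{lemma}

\begin{proof}
Since $\theta_j^2=1$, the contribution of a pair $u,u'\in\mathcal L$ to $p^2-p'^2$ is
$$
\chi_{u+u'}\,p_up_{u'}\Big(1-\prod_{j\in J'}\theta_j\Big)
$$
for a set $J'$ with $|J'|\le8\rho/b^3$. Telescope the last factor, using $1-\theta_j=2c_j$, and apply~\eqref{eq:cmu}. It then suffices to show that
$$
\E[\chi_{u+u'}\,p_up_{u'}\,G\,\kappa_JH_J]=0
$$
whenever $|J|=s$ and $G$ depends on at most $8\rho$ triples of $z$ and at most $b\rho\le\eps m$ blocks of $g$.

If $\|u+u'\|<\eta M$, then $\chi_{u+u'}G$ involves at most $9\rho<b^3s/2$ triples. By~\eqref{eq:boundary}, $\kappa_J$ contains a variable $y_l$ outside these triples, so the average is zero.

Otherwise, \eqref{eq:degsum} shows that $p_up_{u'}G$ has degree at most $(1-\eps)n_1$ in the waiver variables. The average is then zero by~\eqref{eq:orth}.
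\end{proof}

\paragraph*{Positivity.}
Fix the waiver variables. We show that $\E_z[\mu p'^2]\ge0$. Let $\|f'_a\|_2^2=\E_z[f_a'^2]$.

The reduction has cancelled all enforced constraints from the sets $J(S)$. Therefore
$$
f'_a=\sum_{S_0}y^{S_0}\sum_J F_{S_0,J}(\bar z)\,\kappa_J ,
$$
where $J$ ranges over sets of at most $\rho/2$ \emph{waived} constraints. By~\eqref{eq:boundary} and the definition of $\sim$, the characters $y^{S_0}\kappa_J$ are distinct, even up to sign. For the same reason, and by Theorem~\ref{thm:tool}(i),
$$
\E_y[\mu\cdot y^{S_0}\kappa_J\cdot y^{S_0'}\kappa_{J'}]=
\begin{cases}\prod_{j\in J\oplus J'}h_j(g)&\text{if }S_0=S_0',\\ 0&\text{otherwise.}\end{cases}
$$

The product on the right equals $\E[\xi^J\xi^{J'}]$ for independent signs $\xi_j$ with means $h_j(g)\in[0,1-\delta]$. A polynomial $P=\sum_JF_J\xi^J$ of degree at most $\rho$ can be expanded in the orthonormal products of the variables $(\xi_j-h_j)/\sqrt{1-h_j^2}$. At most $(eN/\rho)^\rho$ products occur. The coefficients of each have absolute sum at most $(2/\sqrt\delta)^\rho$. By Cauchy--Schwarz,
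$$
\sum_JF_J^2\le\Big(\sum_J|F_J|\Big)^2\le\Big(\frac{4eN}{\delta\rho}\Big)^{\rho}\,\E P^2 .
$$
Since $N/\rho\le b/\eta$, summing over $S_0$ and averaging over $\bar z$ gives
\begin{equation}\label{eq:diag}
\E_z[\mu f_a'^2]\ge\Big(\frac{\delta\eta}{11b}\Big)^{\rho}\|f'_a\|_2^2 .
\end{equation}

Next, every character $\chi_v$ in the Fourier expansion of $f'_a$ has $\|v\|\le5\rho$. There are at most $(8eM/(5\rho))^{5\rho}\le(5/\eta)^{5\rho}$ such characters. For $a\ne a'$, inequality~\eqref{eq:decay} and Cauchy--Schwarz give
\begin{equation}\label{eq:offdiag}
\big|\E_z[\mu\,\chi_{u_a+u_{a'}}f'_af'_{a'}]\big|\le2^{-(\Lambda-10)\rho/2}(5/\eta)^{5\rho}\|f'_a\|_2\|f'_{a'}\|_2=(10^5\eta^5)^\rho\|f'_a\|_2\|f'_{a'}\|_2 .
\end{equation}
Choose $\eta$ so that $10^5\eta^5\le\delta\eta/(22b)$, and $m$ so large that $2^\rho\ge\nu_0$. Then the diagonal terms~\eqref{eq:diag} dominate the off-diagonal terms~\eqref{eq:offdiag}, and $\E_z[\mu p'^2]\ge0$. Together with Lemma~\ref{lem:reduction}, this proves Theorem~\ref{thm:SoS}. \qed

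\section{A degree bound for polynomial calculus}\label{sec:PC}

Polynomial calculus~\cite{CEI} derives polynomials from a list of axioms by taking linear combinations and multiplying by variables, modulo the equations $x_i^2=x_i$. A refutation is a derivation of $1$. A clause of width $k$ is represented by an axiom of degree $k$. The formulas of Theorem~\ref{thm:SA} need degree close to $n$ in Nullstellensatz, which is the static version of this system. In polynomial calculus no formula of bounded width does.

\begin{theorem}\label{thm:PC}
Over any field, every system of polynomials of degree at most $k$, where $k\ge1$, with no common zero in $\{0,1\}^n$ has a polynomial calculus refutation of degree at most $d=\lceil0.773n\rceil+k$.
\end{theorem}

\begin{proof}
Let $V_j$ be the space of multilinear polynomials of degree at most $j$. Let $\mathcal W\subseteq V_d$ be the smallest subspace that contains the axioms and contains $x_ip$ whenever $p\in\mathcal W\cap V_{d-1}$. We must show that $1\in\mathcal W$.

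The construction of $\mathcal W$ commutes with field extension, so we may assume that the field is infinite. Then some linear combination $f$ of the axioms has no zero on $\{0,1\}^n$. Multiplication by $f$ is injective, and $fV_{d-k}\subseteq\mathcal W$. With $\mathsf H$ the binary entropy function,
$$
\dim V_d/\mathcal W\le\sum_{j>d-k}\binom nj\le2^{\mathsf H(0.773)n}<2^{0.773n}\le2^{d-1}.
$$

Fix a degree-lexicographic order. Call a monomial of $V_d$ \emph{standard} if it is not the leading monomial of an element of $\mathcal W$. There are $\dim V_d/\mathcal W$ standard monomials. Every divisor of a standard monomial is standard, by the closure property of $\mathcal W$. A standard monomial of degree at least $d-1$ would thus have at least $2^{d-1}$ standard divisors, which is too many. Consequently every class of $V_d/\mathcal W$ has a representative in $V_{d-2}$.

Define operators on $V_d/\mathcal W$ by $X_i[p]=[x_ip]$ for $p\in V_{d-1}$. They are well defined by the closure property. Evaluating on representatives in $V_{d-2}$ shows that they commute and satisfy $X_i^2=X_i$. So $V_d/\mathcal W$ is a module over the algebra of functions on $\{0,1\}^n$. In this module $f\cdot[1]=[f]=0$. Since $f$ is invertible in that algebra, $[1]=0$.
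\end{proof}

\textbf{Open question.} For large constant $k$, the leading constant of the worst-case SoS rank of $k$-CNF formulas lies between $1/3$ and $1/2$, and we have not determined it. Our construction stops at $1/3$ because the clustering argument needs the level to stay below half the number of variables that carry parity constraints. We also do not know whether the constant $0.773$ in Theorem~\ref{thm:PC} can be lowered to $1/2$.

\appendix
\section*{Appendix}

\section{Missing proofs}

\begin{proof}[Proof of Lemma~\ref{lem:criteria}]
Let $c$ be the indicator that the clause $C$ is falsified. Then $g_C=g_+-c$, where $g_+\ge0$ depends on at most $k$ variables.

In case (a), take $U$ to consist of the variables of $C$ and those fixed by $Q$. This gives $\E[\mu g_+1_Q]\ge0$ and $\E[\mu c1_Q]=0$.

In case (b), $g_+p^2=(\sqrt{g_+}\,p)^2$ is a square of a polynomial of degree at most $t+k$. For each character $\chi$ of degree at most $t$ we have $\E[\mu(c\chi)^2]=\E[\mu c]=0$. So $c\chi$ lies in the kernel of the positive semidefinite form defined by $\mu$. By linearity the same is true of $cp$, and $\E[\mu cp^2]=0$.
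\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
There are at most $(eb^6/\ell)^{i}$ sets of size $i$ and load $\ell$. Consequently, there are $2^{o(m)}$ pairs $(J,u)$ with $\ell(J)\le L$.

(a) Reveal the $b|J|$ blocks of the constraints in $J$ one at a time. Each repeats an earlier one with probability at most $\ell=\ell(J)$. So $\beta b|J|$ repetitions occur with probability at most $(e\ell/\beta)^{\beta b|J|}$. Since $e\ell/\beta\le e/10$, the union bound over the sets of size $i$ is at most
$$
\Big(\frac{e^2b^6}{\beta}\Big(\frac e{10}\Big)^{\beta b-1}\Big)^{i}=o(1)^{i}.
$$

(b) The multiplicity of a block is binomial with mean $\ell$. By Chebyshev's inequality, it lies outside $[\ell/2,2\ell]$ with probability at most $4/\ell_0=\eps/32$. The number of such blocks is a function of at most $Lm$ independent choices, each of which can change it by at most two. By the bounded differences inequality, it exceeds $\eps m/16$ with probability $e^{-\Omega(m)}$. A union bound over $J$ finishes this part.

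(c) A block of multiplicity one has nonzero frequency. So for $\ell(J)\le1/(10q)$ the claim follows from (a). For larger loads, condition on the sets $B_j$. The blocks of $B(J)$ have frequency zero independently, each with probability at most $1/(q-1)$. By the Chernoff bound, more than $2b|J|/q$ of them do so with probability $e^{-\Omega(m)}$. Take a union bound over $(J,u)$.

(d) Given that a block lies in $B_j$, the number of other constraints containing it is binomial with mean at most $b^6$. So a given constraint is counted in (d) with probability at most $be^{-\Omega(b^6)}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polymer}]
For a vertex set $Y$, let $\Xi(Y)=\sum_{J\subseteq Y}W(J)$. We show by induction on $|Y|$ that
$$
\Xi(Y)\ge\frac{D+1}{D+2}\,\Xi(Y\setminus j)>0\qquad\text{for all }j\in Y.
$$
Group the terms by the component that contains $j$:
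$$
\Xi(Y)=\Xi(Y\setminus j)+\sum_{\substack{j\in J\subseteq Y\\ J\text{ connected}}}W(J)\,\Xi(Y\setminus\Gamma(J)),
$$
where $\Gamma(J)$ consists of $J$ and its neighbours. The set $Y\setminus\Gamma(J)$ is obtained from $Y\setminus j$ by deleting at most $(D+1)|J|$ vertices. By induction, $0<\Xi(Y\setminus\Gamma(J))\le e^{|J|}\,\Xi(Y\setminus j)$.

At most $(eD)^i$ connected sets of size $i$ contain $j$. So the sum has absolute value at most
$$
\Xi(Y\setminus j)\sum_{i\ge1}(e^2D\tau)^i\le\frac{\Xi(Y\setminus j)}{D+2}.
$$
This completes the induction. Deleting all the vertices one by one gives $\sum_JW(J)\ge\big(\frac{D+1}{D+2}\big)^N\ge e^{-N/(D+1)}$.
\end{proof}

\end{document}
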